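# The Cost of Untouched Variables in Property-Directed Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Λ-PDR, due to Feldman, Sagiv, Shoham and Wilcox, models the overapproximation in property-directed reachability (PDR) as abstract interpretation. The known bounds on its number of frames are exponential in the number of *passive* variables, which the transition relation neither reads nor writes.

This paper determines how much of that cost is real. Fix the transition relation on the other variables, and let the initial condition have $s$ terms in DNF. We prove that with one, two, three and four backward reachable states, the worst-case number of frames of Λ-PDR is respectively constant, linear, polynomial and exponential in $s$. With cubes in place of states, exponential growth begins at three. The lower bounds hold even when no transition leaves an initial state or enters a bad state. With exponentially many bad states, the slowdown extends to the basic PDR algorithm. We construct a system over $n$ variables, consisting of one guarded command on eight of them, on which every execution with minimal lemmas needs more than $2^{n-8}$ frames.

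## 1 Introduction

Property-directed reachability [Bradley 2011; Eén et al. 2011] proves safety by building a sequence of formulas, called frames, until two of them coincide. Feldman et al. [2022] explained why this can happen long before exact forward reachability converges. Their algorithm, Λ-PDR, learns all admissible lemmas at once, and its frames are Kleene iterations in an abstract domain drawn from the monotone theory of Bshouty [1995]. They bounded its number of frames by the DNF sizes of certain monotonizations of the transition relation.

These bounds charge heavily for leaving a variable alone. Call a variable *passive* if the system neither reads nor writes it, and call the transition relation on the remaining variables the *core*. Passive variables do not lengthen any execution, and diameter bounds based on variable dependencies ignore them. Yet $n$ passive variables raise the known bounds for Λ-PDR above $2^n$. Feldman et al. [2022, §10] ask about adapting dependency-based bounds to their abstraction. Passive variables, which have no dependencies at all, are the first test for such an improvement.

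In this paper, we determine how far the bounds can be improved in this case. The answer depends sharply on the set $\mathcal B_k$ of states that reach a bad state within $k$ steps. For a fixed core and an initial condition with $s$ terms, the worst-case number of frames is as follows.

| $\mathcal B_k$ consists of | one | two | three | four, or any larger constant |
|---|---|---|---|---|
| states | $\Theta(1)$ | $\Theta(s)$ | $s^{\Theta(1)}$ | $2^{\Theta(s)}$ |
| cubes | $\Theta(1)$ | $\Theta(s)$ | $2^{\Theta(s)}$ | $2^{\Theta(s)}$ |

Each upper bound holds for every core, and each lower bound holds for some core. Our results are:

1. We prove the upper bounds, which do not depend on the number of passive variables. For one cube, the bound of Feldman et al. remains true with the core in place of the transition relation (§4).
2. We prove matching lower bounds, including the order of the degree for three states. A core with ten transitions, four bad states and $O(n)$ initial states can force $2^n$ frames, even though no transition is enabled in any initial state (§5).
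3. We construct systems with one fixed core, and with exponentially many bad states described by a short formula, on which *every* execution of basic PDR with minimal lemmas needs a number of frames proportional to the size of the state space. Inductive generalization and pushing do not help (§6).

## 2 Overview

### 2.1 Passive Variables in the Known Bound

When $\mathcal B_k$ is a union of $m$ cubes, the known bound is a product of $m$ factors, each at least the DNF size of a monotonization of the transition relation [Feldman et al. 2022, Thms. 6.2 and 7.2]. A passive variable $p$ contributes the conjunct $p'\leftrightarrow p$. Monotonization either keeps this conjunct or weakens it to one of $p\to p'$ and $p'\to p$. None of the three has an implicant that covers both $p=p'=0$ and $p=p'=1$. Hence, with $n$ passive variables and at least one transition, every factor is at least $2^n$.

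### 2.2 Computing with the Monotone Hull

Passive variables matter because the abstraction operates on them even when the system does not. An iteration of Λ-PDR conjoins one monotonization for each backward reachable state. On DNF terms, a monotonization *erases* the literals of one polarity, and a conjunction *tests* whether terms are consistent.

Consider passive variables $c_1,\dots,c_n$ and the terms

$$K_\ell=\bigwedge\{\neg c_i \mid 1\le i\le n,\ i\notin\{\ell,\ell+1\}\}\qquad(0\le\ell\le n).\tag{1}$$

In the sequence $K_0,c_1,K_1,c_2,\dots,c_n,K_n$, a term $c_i$ is consistent with a term $K_\ell$ exactly when they are adjacent. Take two bad states, one with all $c_i$ false and one with all $c_i$ true, and store the sequence in the initial condition. The abstraction conjoins $K_0$ with $c_1$. A transition then moves the result to a place where its negative literals are erased. What remains, $c_1$, is conjoined with $K_1$, and the next transition causes $c_1$ to be erased. The frames thus walk along the sequence, at one term per iteration.

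### 2.3 Three States versus Four

This walk can serve as a loop that picks up further literals as it goes. With four bad states we run two loops, one accumulating positive literals and one accumulating negative literals. They generate the two halves of an exponentially long sequence, and the frames then walk along that.

Three states do not allow this. Of two contradictory literals, one survives at most one of the three monotonizations, so one side of every consistency test comes from a single term of the initial condition. This restriction leads to a polynomial bound.

### 2.4 PDR without Choices

Standard PDR chooses one minimal lemma for each counterexample, and a good choice can skip the walk. To prevent this, we surround each bad state with initial states, leaving it a unique minimal lemma. The lemmas are arranged along a Gray code so that each one holds for exactly one frame longer than its predecessor.

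***Outline.*** §3 fixes notation. §4 proves the upper bounds for Λ-PDR and §5 the lower bounds. §6 treats standard PDR. Earlier work is reviewed in §7, and §8 concludes.

## 3 Preliminaries

***Transition systems.*** A system $(\mathit{Init},\delta,\mathit{Bad})$ is given by propositional formulas over a vocabulary $\Sigma$, with primed variables in $\delta$ for the post-state. We identify formulas with sets of states, and write $\delta(S)$ for the post-image of $S$. A *term*, or *cube*, is a consistent set of literals, read as a conjunction. The least number of terms in a DNF for $\varphi$ is $|\varphi|_{\rm dnf}$. We write $[n]=\{1,\dots,n\}$.

Throughout, $\Sigma=\Sigma_a\uplus\Sigma_p$ is split into *active* and *passive* variables, and

$$\delta=\tau\wedge\bigwedge_{p\in\Sigma_p}(p'\leftrightarrow p),$$

where the *core* $\tau$ mentions only active variables. A state is a pair $(q,y)$ of an active and a passive valuation. The formulas $\mathit{Init}$ and $\mathit{Bad}$ may mention all variables.

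***The monotone theory.*** For a cube $b$, write $v\le_b x$ if every variable on which $v$ and $x$ differ appears in $b$, with the value it has in $v$. The *monotonization* $\mathcal M_b(\varphi)$ is the set of states $x$ such that $v\le_b x$ for some $v\models\varphi$. It is a closure operator. We use two facts [Feldman et al. 2022, Lemmas 4.5 and 4.8]:

- $\mathcal M_b$ distributes over disjunction, and $\mathcal M_b(t)=t\setminus b$ for a term $t$.
- If $B=b_1\vee\dots\vee b_m$ for cubes $b_j$, then the *monotone hull* $\mathrm{MHull}_B(\varphi)=\bigwedge_{\sigma\in B}\mathcal M_\sigma(\varphi)$ equals $\bigwedge_j\mathcal M_{b_j}(\varphi)$.

***Λ-PDR.*** The algorithm starts from $\mathcal F_0=\mathit{Init}$. The frame $\mathcal F_{i+1}$ is the conjunction of all clauses that hold on $\mathcal F_i\cup\delta(\mathcal F_i)$ and exclude a state of $\mathcal B_k$. Equivalently [Feldman et al. 2022, Cor. 4.10],

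$$\mathcal F_{i+1}=\mathrm{MHull}_{\mathcal B_k}(\mathcal F_i\cup\delta(\mathcal F_i)).$$

Let $N$ be the least index with $\mathcal F_N=\mathcal F_{N+1}$. The algorithm *converges in frame $N$*, unless it *fails* first because $\mathit{Init}$ or some $\delta(\mathcal F_i)$ meets $\mathcal B_k$.

***Inert systems.*** A system is *inert* if $\mathit{Init}\cap\mathit{Bad}=\emptyset$, no transition leaves an initial state, no transition enters a bad state, and no transition can be followed by another. In an inert system, both $\mathit{Init}$ and $\neg\mathit{Bad}$ are inductive invariants, $\mathcal B_k=\mathit{Bad}$ for every $k$, and Λ-PDR never fails.

***The Gray code.*** The reflected Gray code $g_0,\dots,g_{2^n-1}$ lists each string $x_1\dots x_n$ once [Knuth 2011, §7.2.1.1]. It starts at $0\dots0$ and ends at $0\dots01$. From a string of even weight it flips $x_1$, and from a string of odd weight it flips the bit after the first 1. Its edges are therefore the pairs that differ only in $x_1$, and the pairs that differ only in some $x_\ell$ and have their first 1 at position $\ell-1$.

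## 4 Convergence Bounds via Derivation Trees

In this section, we bound the number of frames independently of the number of passive variables.

Let $\mathcal B_k=b_1\vee\dots\vee b_m$, and split each cube as $b_j=\beta_j\wedge\eta_j$ into an active and a passive part. Let $\beta$ consist of the literals common to all $\beta_j$, and let $\mathit{Ref}(\beta)$ consist of their negations. Put

$$\tau_j=\mathcal M_{\mathit{Ref}(\beta)\wedge\beta_j'}(\tau),\qquad d=\max_j|\tau_j|_{\rm dnf}\le|\tau|_{\rm dnf}.$$

These are the monotonizations used by Feldman et al., applied to the core alone.

**Theorem 4.1.** *If $\mathit{Init}$ is a disjunction of $s\ge1$ terms, then Λ-PDR converges or fails in a frame of index at most*

- *(a) $d+1$, if $m=1$;*
- *(b) $2ds+1$, if $m=2$;*
- *(c) $(2s)^{O(d)}$, if $m=3$ and each $b_j$ fixes all passive variables;*
- *(d) $md\cdot2^{2^{m-1}s}+1$, for every $m\ge1$.*

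***Outline.*** We describe the iterates by trees (§4.1), and shorten the trees by removing repetitions (§4.2). Part (c) needs a finer notion of repetition (§4.3).

### 4.1 Derivations

Write $\mathit{Init}=\bigvee_{\lambda\in[s]}(\alpha_\lambda\wedge T_\lambda)$, with $\alpha_\lambda$ active and $T_\lambda$ passive. Let $L_j$ be the set of passive literals not in $\eta_j$, so that $\mathcal M_{\eta_j}(t)=t\cap L_j$ for a passive term $t$. Fix a smallest DNF for each $\tau_j$.

We work with the Kleene iterates

$$G_{-1}=\mathit{false},\qquad G_{i+1}=\mathrm{MHull}_{\mathcal B_k}(\mathit{Init}\cup\delta(G_i)).$$

They satisfy $G_i\subseteq\mathcal F_{i+1}\subseteq G_{i+1}$ [Feldman et al. 2022, Thm. 5.6]. Thus $G_h=G_{h+1}$ implies $N\le h+1$.

**Definition 4.2 (Derivation).** A *derivation* is a finite tree whose root is an inner node. Each inner node $u$ carries an active valuation $q(u)$ and has $m$ children. The edge to its $j$th child $u.j$ is a *$j$-edge*. Each leaf $w$ carries an index $\lambda(w)\in[s]$. We require:

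- **(D1)** If $u.j$ is a leaf $w$, then $q(u)\models\mathcal M_{\beta_j}(\alpha_{\lambda(w)})$. If it is an inner node $v$, then $(q(v),q(u))$ satisfies a term of $\tau_j$. One such term, together with $j$, is designated the *action* of $v$.
- **(D2)** The sets of literals defined by $t(w)=T_{\lambda(w)}$ at leaves and $t(u)=\bigcup_j(t(u.j)\cap L_j)$ at inner nodes are all consistent.

The tree *derives* $(q,y)$ if $q=q(\mathit{root})$ and $y\models t(\mathit{root})$. Its *depth* is the largest depth of an inner node, the root having depth 0.

**Lemma 4.3.** *$G_i$ is the set of states that have a derivation of depth at most $i$.*

*Proof.* We use induction on $i$, the case $i=-1$ being trivial. A state $(q,y)$ is in $G_i$ iff, for every $j$, it is in $\mathcal M_{b_j}(\mathit{Init})$ or in $\mathcal M_{b_j}(\delta(G_{i-1}))$.

The first alternative says that $q\models\mathcal M_{\beta_j}(\alpha_\lambda)$ and $y\models T_\lambda\cap L_j$ for some $\lambda$.

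The second is equivalent to the existence of $(p,z)\in G_{i-1}$ with $(p,q)\models\tau_j$ and $z\le_{\eta_j}y$. Necessity is immediate. For sufficiency, $(p,q)\models\tau_j$ gives $(\tilde p,\tilde q)\models\tau$ with $p\le_\beta\tilde p$ and $\tilde q\le_{\beta_j}q$. Since $\beta\subseteq b_l$ for every $l$, we have $(p,z)\le_{b_l}(\tilde p,z)$ for every $l$. Hence $(\tilde p,z)\in G_{i-1}$, and its successor satisfies $(\tilde q,z)\le_{b_j}(q,y)$.

By induction, the second alternative therefore holds iff some derivation of depth at most $i-1$, with root $v$, has $(q(v),q)\models\tau_j$ and $y\models t(v)\cap L_j$. Choosing an alternative for each $j$ amounts to choosing the children of a root. The root's set of literals is consistent because $y$ satisfies it. ∎

For $J\subseteq[m]$, let $Z_J$ be the set of passive literals that lie in $L_j$ precisely for $j\in J$. Unfolding (D2) at an inner node $u$ gives

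$$t(u)\cap Z_J=\bigcup\{T_{\lambda(w)}\cap Z_J\mid w\text{ is a leaf reached from }u\text{ by edges of types in }J\}.\tag{2}$$

In particular, $t(u)\cap Z_{\{j\}}=T_{\lambda_j(u)}\cap Z_{\{j\}}$, where $\lambda_j(u)$ is the index of the leaf reached from $u$ by $j$-edges alone.

### 4.2 Cutting Repetitions

Let $u$ and $v$ be non-root inner nodes with the same action, where $v$ is a proper descendant of $u$. *Cutting* replaces the subtree at $u$ by the subtree at $v$. It preserves (D1), because a term of $\tau_j$ constrains the pre-state and the post-state separately. Call a derivation of a state *minimal* if no derivation of that state has fewer nodes.

**Lemma 4.4.** *In a minimal derivation, if $u$ and $v$ are as above and are $j$th children, then $t(v)\cap L_j\not\subseteq t(u)\cap L_j$. Consequently, a downward path of $j$-edges between inner nodes has at most $d$ edges.*

*Proof.* If the inclusion held, cutting could only remove literals from the terms of the proper ancestors of $u$. The result would be a smaller derivation of the same state. The inclusion does hold along a path of $j$-edges, so the lower endpoints of its edges have distinct actions. ∎

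### 4.3 Three States

In this subsection, $m=3$ and each $\eta_j$ fixes all passive variables. The negation of a literal in $Z_J$ then lies in $Z_{[3]\setminus J}$. Inner nodes have no literals in $Z_\emptyset$, so a contradiction can occur only between $Z_{\{j\}}$ and $Z_{[3]\setminus\{j\}}$ for some $j$. By (2), condition (D2) is equivalent to the following.

- **(C)** Whenever the path from an inner node $x$ down to a leaf $w$ has no $j$-edge, the set $(T_{\lambda_j(x)}\cap Z_{\{j\}})\cup(T_{\lambda(w)}\cap Z_{[3]\setminus\{j\}})$ is consistent.

We record the constraints that an inner node $u$ inherits from above. Consider the ancestors $x$ of $u$, including $u$ itself, whose path to $u$ has no $j$-edge. Let $H_j(u)$ consist of their indices $\lambda_j(x)$, together with a symbol $*$ if the root is among them.

**Lemma 4.5.** *A minimal derivation has no non-root inner nodes $u,v$, with $v$ a proper descendant of $u$, that have the same action and satisfy $\lambda_j(u)=\lambda_j(v)$ and $H_j(u)\subseteq H_j(v)$ for all $j$.*

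*Proof.* We show that cutting would give a derivation of the same state. Since $\lambda_j(u)=\lambda_j(v)$, every surviving node keeps its indices $\lambda_j$.

For (C), the only paths that change lead from a proper ancestor $x$ of $u$ to a leaf $w$ below $v$. Suppose the new path has no $j$-edge. Then $\lambda_j(x)\in H_j(u)\subseteq H_j(v)$. So the old tree has a node $x'$ with $\lambda_j(x')=\lambda_j(x)$ whose path to $v$, and hence to $w$, has no $j$-edge. Condition (C) for $x'$ and $w$ is the condition we need.

It remains to check, using (2), that the root gains no literal. Its literals in $Z_{\{j\}}$ are unchanged. It gains none in $Z_{[3]}$, since there are no new leaves. For $Z_{[3]\setminus\{j\}}$, suppose the new path from the root to a leaf $w$ below $v$ has no $j$-edge. Then $*\in H_j(u)\subseteq H_j(v)$, so the old path to $w$ had none either. ∎

**Lemma 4.6.** *A minimal derivation has depth at most $d+1+P(P+2)$, where $P=d\,(3s^3)^{d+2}$.*

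*Proof.* Let $u_0,\dots,u_h$ be a path of inner nodes starting at the root, and let $e_i\in[3]$ be the type of the edge into $u_i$. For $i\ge d+2$, the *window* of $u_i$ is the word $e_{i-d-1}\dots e_i$. The *profile* of $u_i$ consists of its action, its window, and the triples $(\lambda_1,\lambda_2,\lambda_3)$ of $u_{i-d-1},\dots,u_i$. There are at most $P$ profiles.

If $j$ occurs in the window, last as $e_l$, then $H_j(u_i)=\{\lambda_j(u_l),\dots,\lambda_j(u_i)\}$. So the profile determines $H_j(u_i)$.

Call a node *full* if its window contains all three types. By Lemma 4.5, full nodes on the path have distinct profiles, so there are at most $P$ of them. The other nodes of depth at least $d+2$ form at most $P+1$ intervals.

Consider one interval. Consecutive windows share $d+1$ consecutive edges, and by Lemma 4.4 these include two types. Hence all windows in the interval contain the same two types and miss the same third type $j$. The profile determines the sets $H$ for the two types present. The set $H_j$ only grows along the interval, because the interval has no $j$-edge. By Lemma 4.5 again, the interval has at most $P$ nodes.

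Altogether, $h-(d+1)\le P+(P+1)P$. ∎

*Proof of Theorem 4.1.* By Lemma 4.3, if all minimal derivations have depth at most $h$, then $G_h=G_{h+1}$ and $N\le h+1$. Part (a) follows from Lemma 4.4, and part (c) from Lemma 4.6.

For (b), let $u$ be a $j$th child. By (2),

$$t(u)\cap L_j=(T_{\lambda_j(u)}\cap Z_{\{j\}})\cup(t(u)\cap Z_{\{1,2\}}),$$

and the second set can only shrink as we descend. By Lemma 4.4, the non-root inner nodes on a branch have distinct pairs (action, $\lambda_j$), where $j$ is the type of the action. There are at most $2ds$ such pairs.

For (d), equation (2) shows that $t(u)\cap L_j$ is determined by one subset of $[s]$ for each of the $2^{m-1}$ sets $J\ni j$. There are at most $md$ actions, and Lemma 4.4 applies in the same way. ∎

## 5 Lower Bounds via Hull Programs

In this section, we show that the growth rates in Theorem 4.1 are attained. All our systems are inert, so the bounds hold for every $k$, while exact forward reachability converges immediately.

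**Theorem 5.1.** *For all $n,r\ge2$ and $D\ge1$, there are inert systems with the following parameters. The core in (b) depends only on $D$, and the other cores are fixed.*

| | transitions in the core | $\mathit{Bad}$ | $\mathit{Init}$ | convergence of Λ-PDR |
|---|---|---|---|---|
| (a) | 3 | two states | at most $2n+2$ states | $N\ge2n$ |
| (b) | $2D+2$ | three states | $O(rD^2)$ states | $N\ge r^D$ |
| (c) | 10 | four states | $O(n)$ states | $N\ge2^{n+1}$ |
| (d) | 10 | three cubes | $O(n)$ terms | $N\ge2^{n+1}$ |

*In (c) and (d) there are at most 12 active variables and $3n$ passive variables.*

For $r\ge D$, part (b) gives $N\ge s^{\Omega(d)}$. Thus the exponent in Theorem 4.1(c) is optimal up to a constant factor.

***Outline.*** We show that the frames can iterate any system of equations of a certain form (§5.1). We then write equations for a loop (§5.2), a counter (§5.3), and a walk along the Gray code (§5.4).

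### 5.1 Hull Programs

Fix passive cubes $\eta_1,\dots,\eta_m$. We call the indices $j\in[m]$ *ports*, and write $\mathcal M_j$ for $\mathcal M_{\eta_j}$. Port $j$ *erases* the literals of $\eta_j$ and *keeps* all others.

**Definition 5.2 (Hull Program).** A *hull program* has finitely many unknowns, and for each unknown $X$ an equation

$$X=\bigwedge_{j\in[m]}\mathcal M_j\Big(I_{X,j}\vee\bigvee_{Y\in\mathit{in}(X,j)}Y\Big).$$

Here $I_{X,j}$ is a DNF over the passive variables and $\mathit{in}(X,j)$ is a set of unknowns. The iterates start from $X^0=\mathit{false}$, and $X^{i+1}$ is the right-hand side evaluated at the $i$th iterates.

A port omitted from a displayed equation has $I_{X,j}=\mathit{true}$ and $\mathit{in}(X,j)=\emptyset$. The iterates increase with $i$. A DNF for $X^{i+1}$ is obtained by choosing a term at each port, erasing that port's literals from it, and retaining the consistent conjunctions.

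The *system of the program* has one active variable for each port and one for each unknown. We write an active valuation as the set of its true variables, and define:

- $\mathit{Bad}$ consists of the states $(\{j\},y)$ with $y\models\eta_j$;
- $\mathit{Init}$ consists of the states $(\{j,X\},y)$ with $y\models I_{X,j}$;
- $\tau$ consists of the transitions $\{Y\}\to\{j,X\}$ with $Y\in\mathit{in}(X,j)$.

This system is inert. For a set of states $S$, let $S[q]=\{y\mid(q,y)\in S\}$.

**Lemma 5.3.** *$\mathcal F_i[\{X\}]=X^i$ for every $i$ and every unknown $X$.*

*Proof.* Let $S_i=\mathcal F_i\cup\delta(\mathcal F_i)$, and let $O^i_{X,j}$ be the $j$th conjunct of $X^{i+1}$. By the definition of the hull,

$$\mathcal F_{i+1}[q]=\bigwedge_j\mathcal M_j\Big(\bigcup\{S_i[\tilde q]\mid q\cap\{j\}\subseteq\tilde q\subseteq q\cup\{j\}\}\Big).\tag{3}$$

We prove three claims together, by induction on $i$:

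1. $S_i[\emptyset]=S_i[\{j\}]=\emptyset$;
2. $S_i[\{X\}]=\mathcal F_i[\{X\}]=X^i$;
3. $\mathcal M_j(S_i[\{j,X\}])=O^i_{X,j}$.

They hold for $i=0$ because $S_0=\mathit{Init}$. For the step, note that transitions enter only valuations of the form $\{j,X\}$.

For $q=\emptyset$ and $q=\{j\}$, the $j$th conjunct of (3) is empty. This gives claim 1.

For $q=\{X\}$, the $j$th conjunct is $\mathcal M_j(X^i)\vee O^i_{X,j}$. This equals $O^i_{X,j}$, because $X^i\subseteq X^{i+1}\subseteq O^i_{X,j}$ and $O^i_{X,j}$ is closed under $\mathcal M_j$. This gives claim 2.

For $q=\{j,X\}$, the $j$th conjunct is $O^i_{X,j}$. Hence $I_{X,j}\subseteq\mathcal F_{i+1}[q]\subseteq O^i_{X,j}\subseteq O^{i+1}_{X,j}$. The transitions add to this exactly $\bigvee_{Y\in\mathit{in}(X,j)}Y^{i+1}$, and applying $\mathcal M_j$ gives claim 3. ∎

Thus $X^t\ne X^{t-1}$ implies $N\ge t$.

If every $\eta_j$ fixes all passive variables, then $\mathit{Bad}$ consists of $m$ states. In that case we replace each term of $I_{X,j}$ by the valuation that satisfies it and agrees with $\eta_j$ elsewhere. This does not change its image under $\mathcal M_j$, and leaves one initial state per term. Adding unused ports extends any lower bound to a larger constant $m$.

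### 5.2 Two States: A Loop

Let $c_1,\dots,c_n$ and $K_0,\dots,K_n$ be as in (1), and let $\varphi_1,\dots,\varphi_n$ be DNFs over other passive variables. Suppose port $\uparrow$ keeps the literals $c_i$ and erases the literals $\neg c_i$, port $\downarrow$ does the opposite, and both keep all literals of the $\varphi_\ell$. The program $\mathit{Loop}(\varphi_1,\dots,\varphi_n)$ is

$$\begin{aligned}
X&=\mathcal M_\uparrow\big(\textstyle\bigvee_{\ell\in[n]}(c_\ell\wedge\varphi_\ell)\big)\wedge\mathcal M_\downarrow(K_0\vee Y),\\
Y&=\mathcal M_\uparrow(X)\wedge\mathcal M_\downarrow\big(\textstyle\bigvee_{\ell\in[n]}K_\ell\big),\\
E&=\mathcal M_\uparrow(X)\wedge\mathcal M_\downarrow(K_n).
\end{aligned}$$

We call $E$ its *exit*.

**Lemma 5.4.** *$E^i=\mathit{false}$ for $i<2n$, and $E^i=c_n\wedge K_n\wedge\varphi_1\wedge\dots\wedge\varphi_n$ for $i\ge2n$.*

*Proof.* Let $\Phi_\ell=\varphi_1\wedge\dots\wedge\varphi_\ell$, with $\Phi_0=\mathit{true}$. We claim that

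$$\mathcal M_\uparrow(X^i)=\bigvee_{1\le\ell\le\min(n,\lceil i/2\rceil)}(c_\ell\wedge\Phi_\ell),\qquad
\mathcal M_\downarrow(K_0\vee Y^i)=\bigvee_{0\le\ell\le\min(n,\lfloor i/2\rfloor)}(K_\ell\wedge\Phi_\ell).$$

Both hold for $i=0$. In the equation for $X$, the disjunct $K_\ell\wedge\Phi_\ell$ combines only with $c_\ell\wedge\varphi_\ell$ and $c_{\ell+1}\wedge\varphi_{\ell+1}$, where these exist. After $\mathcal M_\uparrow$, this leaves $c_\ell\wedge\Phi_\ell$ and $c_{\ell+1}\wedge\Phi_{\ell+1}$.

In the equation for $Y$, the disjunct $c_\ell\wedge\Phi_\ell$ combines only with $K_\ell$ and, if $\ell>1$, with $K_{\ell-1}$. After $\mathcal M_\downarrow$, this leaves $K_\ell\wedge\Phi_\ell$ and $K_{\ell-1}\wedge\Phi_\ell$. The latter is subsumed by $K_{\ell-1}\wedge\Phi_{\ell-1}$.

The claim follows by induction. The lemma follows because $c_n$ is the only $c_\ell$ consistent with $K_n$. ∎

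*Proof of Theorem 5.1(a).* Take every $\varphi_\ell=\mathit{true}$, with no passive variables besides the $c_i$. The right-hand sides contain $2n+2$ terms and three occurrences of unknowns, and $E^{2n}\ne E^{2n-1}$. ∎

### 5.3 Three States: A Counter

With three ports we can read one register while writing another, and then erase the first.

*Proof of Theorem 5.1(b).* We count modulo $r^D$. A number $x$ has base-$r$ digits $x_1,\dots,x_D$, least significant first. Register $h\in\{0,1\}$ has variables $p_{h,i,v}$ for $i\in[D]$ and $0\le v<r$, and represents $x$ by the term $\mathit{code}_h(x)=\bigwedge_i p_{h,i,x_i}$.

There are three ports, named $*$, $0$ and $1$. Port $*$ keeps exactly the positive literals. Port $h$ keeps exactly the negative literals of register $h$ and the positive literals of register $1-h$.

Fix $i\in[D]$. For $l\in[i]$ and a digit $v$, consider the set $A$ of numbers satisfying

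$$x_1=\dots=x_{l-1}=r-1,\qquad x_l\ne r-1\ \text{ if }l<i,\qquad x_i=v.$$

These $ir$ sets partition the numbers, and each is a product of sets of digits. On each of them, the $i$th digit of $x+1$ has a constant value $v_A$. Let $\mathit{Table}_{h,i}$ be the disjunction, over these sets, of the terms

$$p_{1-h,i,v_A}\wedge\bigwedge\{\neg p_{h,e,w}\mid\text{no }x\in A\text{ has }x_e=w\}.$$

Port $h$ keeps all these literals. The term for $A$ is consistent with $\mathit{code}_h(x)$ iff $x\in A$. The program is

$$\begin{aligned}
R_{h,i}&=\mathcal M_*(R_{h,i-1})\wedge\mathcal M_h(\mathit{Table}_{h,i})\qquad(h\in\{0,1\},\ i\in[D]),\\
R_{1,0}&=\mathcal M_0(R_{0,D}),\\
R_{0,0}&=\mathcal M_1(\mathit{code}_0(0)\vee R_{1,D}).
\end{aligned}$$

It has $2D+2$ occurrences of unknowns and $O(rD^2)$ terms.

Consider a term of $R_{h,0}$ whose positive part is $\mathit{code}_h(x)$. In each of the next $D$ equations, port $*$ removes the negative literals, and exactly one table term is consistent with what remains. That table term adds the next digit of $x+1$ to register $1-h$. Port $h$ then erases $\mathit{code}_h(x)$. So after $D+1$ iterations we obtain exactly one term of $R_{1-h,0}$, with positive part $\mathit{code}_{1-h}(x+1)$.

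Hence all terms produced form a single sequence, with one term per iteration. For $t<r^D$ and $h=t\bmod2$, iteration $1+t(D+1)$ gives $R_{h,0}$ a term with positive part $\mathit{code}_h(t)$. The valuation that makes exactly these $D$ variables true satisfies this term and no earlier term of $R_{h,0}$. Therefore $N\ge1+(r^D-1)(D+1)\ge r^D$. ∎

### 5.4 Four States or Three Cubes: A Long Walk

The passive variables are now $c_1,\dots,c_n$ and a set of *data* variables. Let $U=\varphi_1\wedge\dots\wedge\varphi_n$ and $V=\psi_1\wedge\dots\wedge\psi_n$, where each $\varphi_\ell$ is a DNF over positive data literals and each $\psi_\ell$ is a DNF over negative data literals. In the pointwise order on data valuations, $U$ is closed upward and $V$ is closed downward. Let $\Gamma$ be the graph on $U\cap V$ that joins comparable valuations, and fix a vertex $y_0$.

We use four ports, ${+}{\uparrow}$, ${+}{\downarrow}$, ${-}{\uparrow}$ and ${-}{\downarrow}$. The sign gives the polarity of the data literals that the port keeps, and the arrow does the same for the $c_i$. The program consists of $\mathit{Loop}(\varphi_1,\dots,\varphi_n)$ on the two $+$ ports, with exit $E_U$, a separate copy $\mathit{Loop}(\psi_1,\dots,\psi_n)$ on the two $-$ ports, with exit $E_V$, and the equations

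$$W_1=\mathcal M_{+\downarrow}(y_0\vee W_2)\wedge\mathcal M_{-\downarrow}(E_V),\qquad
W_2=\mathcal M_{-\downarrow}(W_1)\wedge\mathcal M_{+\downarrow}(E_U).$$

It has eight unknowns, which occur ten times on right-hand sides.

**Lemma 5.5.** *The limit of $W_1$ is $K_n\wedge C$, where $C$ is the component of $y_0$ in $\Gamma$. If $C$ has a vertex at distance $t\ge1$ from $y_0$, then $N\ge2n+t$.*

*Proof.* By Lemma 5.4, $W_1^i$ and $W_2^i$ are empty for $i\le2n$. For $i\ge2n$, we have $\mathcal M_{+\downarrow}(E_U^i)=K_n\wedge U$ and $\mathcal M_{-\downarrow}(E_V^i)=K_n\wedge V$. Both ports keep $K_n$. Hence $W_e^i=K_n\wedge w_e^i$ for sets $w_e^i$ of data valuations, where for $i\ge2n$,

$$w_1^{i+1}=\mathit{up}(\{y_0\}\cup w_2^i)\cap V,\qquad w_2^{i+1}=\mathit{down}(w_1^i)\cap U.$$

Here $\mathit{up}$ and $\mathit{down}$ denote upward and downward closure. By induction on $t$, the sets $w_e^{2n+t}$ lie in $U\cap V$ and contain only vertices within distance $t$ of $y_0$.

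In the limit, each of the two sets contains the other. Their common value contains $y_0$ and is closed under moving up or down within $U\cap V$, so it is $C$. A vertex at distance $t$ therefore appears eventually, and not before iteration $2n+t$. ∎

*Proof of Theorem 5.1(c) and (d).* Use data variables $p_{\ell,0},p_{\ell,1}$ for $\ell\in[n]$. A data valuation represents the set of strings $x$ such that $p_{\ell,x_\ell}$ is true for all $\ell$. Put $\varphi_\ell=p_{\ell,0}\vee p_{\ell,1}$. Then $U$ is the set of nonempty subcubes of $\{0,1\}^n$, ordered by inclusion. Put $\psi_1=\mathit{true}$, and for $\ell\ge2$ put

$$\psi_\ell=\neg p_{\ell,0}\vee\neg p_{\ell,1}\vee\Big(\neg p_{\ell-1,0}\wedge\bigwedge_{i<\ell-1}\neg p_{i,1}\Big).$$

On a subcube, $\psi_\ell$ says that if $x_\ell$ is free, then $x_1\dots x_{\ell-1}$ is fixed to $0\dots01$. A subcube in $V$ thus has at most one free coordinate, and $U\cap V$ consists exactly of the vertices and edges of the Gray code.

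So $\Gamma$ is a path with $2^{n+1}-1$ vertices. Taking $y_0$ to be its endpoint $\{g_0\}$, Lemma 5.5 gives $N\ge2n+2^{n+1}-2\ge2^{n+1}$. The program has $O(n)$ terms, which proves (c).

For (d), replace the ports ${+}{\uparrow}$ and ${-}{\uparrow}$ by a single port with cube $\bigwedge_i\neg c_i$. This port keeps all data literals, so Lemma 5.4 still applies to both loops. The rest of the argument is unchanged. ∎

The same program shows that, unless $\mathsf P=\mathsf{PSPACE}$, no shortcut evaluates the final frame in polynomial time.

**Corollary 5.6.** *For a fixed core, it is $\mathsf{PSPACE}$-hard to decide whether a given state belongs to the invariant returned by Λ-PDR, even for inert systems with four bad states and an explicit list of initial states.*

*Proof.* Given a 3-CNF formula and two solutions, it is $\mathsf{PSPACE}$-complete to decide whether single-bit flips through solutions lead from one to the other [Gopalan et al. 2009]. Discard tautological clauses. Use the $\varphi_\ell$ above. For each clause, let $\psi$ be the disjunction of $\neg p_{i,1-v}$ over its literals $x_i=v$, and pad the shorter list with $\mathit{true}$.

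Every vertex of $\Gamma$ is then a subcube of solutions. All solutions, and all pairs of adjacent solutions, are vertices. So two solutions are connected in $\Gamma$ iff they are connected by flips. Take $y_0$ to be the first solution. By Lemmas 5.3 and 5.5, connectivity holds iff the final frame contains the state with active part $\{W_1\}$, all $c_i$ false, and data representing the second solution. ∎

## 6 From Λ-PDR to PDR: Forcing Every Lemma

In this section, we show that a constant-size core can also slow down every execution of standard PDR.

By *basic PDR* we mean Algorithm 1 of Feldman et al. [2022]. Having completed $\mathcal F_0=\mathit{Init},\dots,\mathcal F_t$, it opens $\mathcal F_{t+1}=\mathit{true}$ and blocks the bad states in it one at a time. To block a state $\sigma$, it first recursively removes $\sigma$ and its predecessors from $\mathcal F_t$. It then chooses a minimal clause $c\subseteq\neg\sigma$ that passes the test

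$$\mathit{Init}\Rightarrow c\quad\text{and}\quad\delta(\mathcal F_t)\Rightarrow c,$$

and conjoins $c$ to $\mathcal F_1,\dots,\mathcal F_{t+1}$. It stops when two consecutive completed frames are equivalent. *Inductive generalization* replaces $\delta(\mathcal F_t)$ by $\delta(\mathcal F_t\wedge c)$ in the test. *Pushing* copies a lemma $c$ from a completed frame $\mathcal F_j$ to $\mathcal F_{j+1}$ when $\delta(\mathcal F_j)\Rightarrow c$.

**Theorem 6.1.** *For every $n\ge2$ there is an inert system over the $n+7$ variables $\bar a=a_1,\dots,a_6$, $z$ and $x_1,\dots,x_n$, with polynomial-size formulas $\mathit{Init}$ and $\mathit{Bad}$, whose transition relation is the guarded command*

$$\bar a=0\wedge z=1\ \longrightarrow\ z:=0,\ \ x_1:=\neg x_1,$$

*and on which every execution of basic PDR converges exactly in frame $2^{n-1}+1$. This holds with or without inductive generalization and pushing, and it holds for Λ-PDR with every $k$.*

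Frames increase strictly before convergence, so no system over these variables converges later than frame $2^{n+7}$. The theorem is therefore optimal up to a constant factor.

### 6.1 Coloring the Gray Code

Let $M=2^{n-1}$. Partition the nonzero strings into *blocks* $P_i=\{g_{2i-1},g_{2i}\}$ for $1\le i<M$, and $P_M=\{g_{2M-1}\}$. If $x\ne0$ has its first 1 at position $p$, then its block is obtained by freeing $x_{p+1}$, or is $\{x\}$ when $p=n$. Writing $|x|$ for the weight of $x$ and setting $x_{n+1}=0$, give $x$ the color

$$\chi(x)=\big(p\bmod2,\ (|x|-x_{p+1})\bmod3\big).$$

The color is constant on each block.

**Lemma 6.2.** *Nonzero strings that differ in one bit and lie in different blocks have different colors.*

*Proof.* Let $x'$ be obtained from $x\ne0$ by changing $x_l$ from 0 to 1, and let $p$ be the position of the first 1 in $x$. Then $l\ne p$, and $l\ne p+1$ because the blocks differ.

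If $l>p+1$, the second component of the color increases by 1. If $l=p-1$, the first component changes. If $l<p-1$, then $x'_{l+1}=0$, and the second component increases by $1+x_{p+1}\in\{1,2\}$. ∎

### 6.2 The System and Its Frames

Identify the colors with the six unit vectors over $\bar a$, and let $\chi_i$ be the color of $P_i$. For $i\in[M]$, define the cubes

$$\mathit{Top}_i=(\bar a=\chi_i\wedge x\in P_i),\qquad\mathit{Bot}_i=(\bar a=0\wedge x\in P_i),\qquad Q_i=\mathit{Top}_i\cup\mathit{Bot}_i.$$

Writing states as $(\bar a,z,x)$, let $b_i=(\chi_i,0,g_{2i-1})$, and put

$$\mathit{Bad}=\{b_1,\dots,b_M\},\qquad\mathit{Init}=(\bar a\ne0)\setminus\bigcup_i\mathit{Top}_i.$$

The system is inert. The formula $\mathit{Bad}$ says that $|x|$ is odd, $z=0$ and $\bar a=\chi(x)$. The union of the $\mathit{Top}_i$ says that $x\ne0$ and $\bar a=\chi(x)$. Both have polynomial-size formulas, since counting modulo a constant does.

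We will show that the frames are $C_0=\mathit{Init}$ and

$$C_t=\neg\Big(\bigcup_i\mathit{Top}_i\cup\bigcup_{i\ge t}\mathit{Bot}_i\Big)\qquad(t\ge1).$$

Let $Q_i^t=Q_i$ if $i>t$, and $Q_i^t=\mathit{Top}_i$ if $i\le t$. Then $C_{t+1}=\bigwedge_i\neg Q_i^t$.

**Lemma 6.3.** *Let $t\ge0$ and $i\in[M]$.*

1. *$Q_i^t$ is disjoint from $C_t\cup\delta(C_t)$, and in particular from $\mathit{Init}$.*
2. *If a cube $Q$ contains $b_i$ and is disjoint from $\mathit{Init}\cup\delta(C_t\setminus Q)$, then $Q\subseteq Q_i^t$.*

*Proof.* (1) Disjointness from $C_t$ holds by definition. All post-states have $\bar a=0$, so none lies in $\mathit{Top}_i$. It remains to consider $\mathit{Bot}_i$ for $i>t$. For $t=0$ there are no post-states. For $t\ge1$, the states of $C_t$ with $\bar a=0$ have $x\in\{g_0,\dots,g_{2t-2}\}$. Flipping $x_1$ exchanges $g_{2l}$ and $g_{2l+1}$, so their successors have $x\in\{g_0,\dots,g_{2t-1}\}$. This set misses $P_i$.

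(2) Every Hamming neighbor of $b_i$ outside $Q_i$ is initial. Indeed, such a neighbor either has two true variables in $\bar a$, or has $\bar a=\chi_i$ and a string $x\notin P_i$ adjacent to $g_{2i-1}$. In the second case, Lemma 6.2 shows that $x=0$ or $\chi(x)\ne\chi_i$. Therefore $Q$ can free only variables that are free in $Q_i$, and $Q\subseteq Q_i$.

Now suppose that $i\le t$ and $Q\not\subseteq\mathit{Top}_i$. Then $Q$ frees the true variable of $\chi_i$, so it contains $(0,0,g_{2i-1})$. This state has the predecessor $(0,1,g_{2i-2})$, which lies outside $Q_i$. The predecessor lies in $C_t$, because $g_{2i-2}$ is zero or belongs to $P_{i-1}$. This contradicts the assumption on $Q$. ∎

*Proof of Theorem 6.1.* Assume by induction that the completed frames are $C_0,\dots,C_t$. A bad state $b_i$ is not in $C_t$ and has no predecessor, so blocking it involves no recursion.

By Lemma 6.3, under either test, the subclauses of $\neg b_i$ that pass are exactly the negations of the cubes $Q$ with $b_i\in Q\subseteq Q_i^t$. The only minimal one is $\neg Q_i^t$. It already holds in the earlier frames, and it excludes no other bad state. Hence PDR learns $\neg Q_i^t$ for every $i$, and $\mathcal F_{t+1}=C_{t+1}$. The same description of the admissible clauses gives the same frame for Λ-PDR.

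Pushing changes nothing. By Lemma 6.3(2), a lemma pushed from $C_j$ is implied by $C_{j+1}$, so completed frames are unaffected. A lemma pushed into the new frame is one of the clauses $\neg Q_i^t$: the clause $\neg Q_i$ can be pushed there only if $i>t$, and $\neg\mathit{Top}_i$ has been learned only if $i\le t$.

Finally, $C_0\subsetneq C_1\subsetneq\dots\subsetneq C_{M+1}=C_{M+2}$. ∎

**Remark 6.4 (Many bad states are necessary).** Suppose a system is inert and $\mathit{Bad}$ has $m$ cubes. Then some execution of basic PDR converges by frame $2^{|\Sigma_a|}m+1$. To see this, drop passive literals from each bad cube for as long as it stays disjoint from $\mathit{Init}$. No transition enters the enlarged cube, so its negation always passes the test. Always choose a minimal subclause of this negation. Such a subclause retains all the passive literals, so at most $2^{|\Sigma_a|}m$ lemmas are ever learned. The frames after $\mathcal F_0$ are nested sets of these lemmas, which gives the bound. In particular, Theorem 5.1 does not extend to all executions of PDR.

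**Remark 6.5 (Scope).** Theorem 6.1 concerns the algorithm described at the start of this section. It does not cover implementations that first check whether $\neg\mathit{Bad}$ is inductive, that use non-minimal lemmas, or that generalize relative to an unfinished frame.

## 7 Related Work

***Convergence of Λ-PDR.*** The closest work is that of Feldman et al. [2022]. Our derivations refine the execution trees of their hypertransition systems. The idea of cutting between two occurrences of an action is theirs, and Theorem 4.1(a) without passive variables is their Theorem 6.2. Their Remark 7.1 eliminates variables that have a single invariant value, opposite to their value in some backward reachable state. Our passive variables may start with many values. Their example of slow convergence is a counter whose concrete diameter is already exponential, whereas in our systems the abstraction causes the entire delay. Feldman and Shoham [2022] bound the number of SAT calls in terms of the same product of DNF sizes, which remains exponential in the number of passive variables.

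***Compositional diameter bounds.*** Baumgartner et al. [2002], Rintanen and Gretton [2013] and Abdulaziz et al. [2018] bound diameters by decomposing a system along its variable dependencies. In Theorem 5.1(c), the dependency graph has a constant-size part and $3n$ isolated vertices. Any analogous bound for Λ-PDR must therefore be exponential even on such graphs.

***Worst cases for PDR.*** Goldberg [2018] observes that IC3 need not converge within the reachability diameter, and designs a variant that does. Theorem 6.1 shows that for basic PDR the gap can be as large as possible, up to a constant factor, in every execution. Vediramana Krishnan et al. [2019] discuss a counter with a 2-inductive property on which PDR can take many iterations. Seufert and Scholl [2017] show that PDR needs exponentially many SAT calls on two synchronized counters, and Feldman et al. [2020] prove exponential query lower bounds for black-box invariant inference. The difficulty in these results comes from the transition relation, which in Theorem 6.1 is one fixed command.

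***Long chains of Boolean functions.*** Genaim et al. [2001] exhibit exponentially long iterations in groundness analysis, using programs that grow with the number of variables. Gopalan et al. [2009] show that solution graphs of CNF formulas can have exponential diameter. The walk in §5.4 borrows this idea, and Corollary 5.6 rests on their hardness theorem. Our contribution there is to make the monotone hull build and explore such a graph using a fixed core.

## 8 Conclusion

We have determined how the worst-case convergence of Λ-PDR depends on the initial condition when all but a fixed set of variables are passive. The exponential cost of passive variables in the known bounds can be replaced by a polynomial in the number of initial terms for up to two backward reachable cubes or three backward reachable states. It cannot be so replaced for three cubes or four states. With exponentially many bad states, a fixed core also forces every execution of basic PDR to use a constant fraction of the maximum possible number of frames.

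Two questions remain. The first is where the thresholds lie when the system may read the unchanged variables. The second is whether a fixed core can force exponentially many frames in the variants of PDR excluded by Remark 6.5.

## References

- M. Abdulaziz, M. Norrish, and C. Gretton. 2018. Formally verified algorithms for upper-bounding state space diameters. *J. Autom. Reasoning* 61.
- J. Baumgartner, A. Kuehlmann, and J. A. Abraham. 2002. Property checking via structural analysis. In *CAV*.
- A. R. Bradley. 2011. SAT-based model checking without unrolling. In *VMCAI*.
- N. H. Bshouty. 1995. Exact learning Boolean functions via the monotone theory. *Inf. Comput.* 123.
- N. Eén, A. Mishchenko, and R. Brayton. 2011. Efficient implementation of property directed reachability. In *FMCAD*.
- Y. M. Y. Feldman, N. Immerman, M. Sagiv, and S. Shoham. 2020. Complexity and information in invariant inference. *Proc. ACM Program. Lang.* 4, POPL.
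- Y. M. Y. Feldman, M. Sagiv, S. Shoham, and J. R. Wilcox. 2022. Property-directed reachability as abstract interpretation in the monotone theory. *Proc. ACM Program. Lang.* 6, POPL. Numbering follows arXiv:2111.00324.
- Y. M. Y. Feldman and S. Shoham. 2022. Invariant inference with provable complexity from the monotone theory. In *SAS*. arXiv:2208.07451.
- S. Genaim, M. Codish, and J. M. Howe. 2001. Worst-case groundness analysis using definite Boolean functions. *Theory Pract. Log. Program.* 1.
- E. Goldberg. 2018. Improving convergence rate of IC3. arXiv:1809.00503.
- P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. 2009. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.* 38.
- D. E. Knuth. 2011. *The Art of Computer Programming*, Vol. 4A. Addison-Wesley.
- J. Rintanen and C. Gretton. 2013. Computing upper bounds on lengths of transition sequences. In *IJCAI*.
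- T. Seufert and C. Scholl. 2017. Sequential verification using reverse PDR. In *MBMV*.
- H. G. Vediramana Krishnan, Y. Vizel, V. Ganesh, and A. Gurfinkel. 2019. Interpolating strong induction. In *CAV*. arXiv:1906.01583.
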